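\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cn}[1]{\|#1\|_{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PL}{\phi_{\mathrm{PL}}}
\newcommand{\IS}{\phi_{\mathrm{IS}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\title{Learning Ising models with $\ell_1$: the exponent is six}
\author{Claude}
\date{Autonomous unpublished manuscript}

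\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case sample complexity of the standard convex estimators for Ising models: pseudo-likelihood and interaction screening with an $\ell_1$ penalty or constraint. For a large number $p$ of spins, width $\lambda$ and accuracy $\epsilon$, it is $e^{6\lambda}\epsilon^{-2}\log p$ on graphs of bounded degree and $e^{6\lambda}\epsilon^{-4}\log p$ on general graphs, up to factors polynomial in the width and, in the first case, the degree. Our upper bounds improve the known exponents $8$, $10$ and $12$; our lower bounds hold at every penalty level, and show that these estimators are not sample-optimal.
\end{abstract}

\section{Introduction}

We consider learning the couplings of an Ising model by regressing each spin on the others under an $\ell_1$ penalty or constraint. The guarantees for such estimators say that all couplings are recovered to accuracy $\epsilon$ once the number of samples satisfies
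\[
    n \gtrsim \frac{e^{c\lambda}\log p}{\epsilon^{r}}\,,
\]
where $p$ is the number of spins and the width $\lambda$ bounds the total weight at any one spin.

The exponent $c$ governs the cost of learning at low temperature, and its true value was not known for any of these estimators. On graphs of bounded degree, \citet{lokhov} give $c=8$ for pseudo-likelihood, $c=6$ for interaction screening and $c=10$ for a logarithmic variant of the latter. They suggest that these numbers are artefacts of the proofs, and their experiments place the logarithmic variant in the range $c\le4$ that they call optimal. Without a degree bound, the known exponents are $12$ and $8$, and $r$ rises from $2$ to $4$ \citep{wu,vuffray20}.

We show that, with the best tuning, the exponent is exactly six in each of these cases, and that the rise in $r$ is real. Table~\ref{tab:summary} collects the rates. In detail:
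\begin{enumerate}
    \item \emph{Upper bounds.} We prove that all five estimators achieve $c=6$. The proof compares the noise of the empirical risk with its curvature at the true parameter, instead of bounding each by its worst case.
    \item \emph{Lower bounds at every penalty level.} We construct zero-field models of bounded degree on which a broad class of $\ell_1$ estimators, containing all five, needs $e^{6\lambda}\epsilon^{-2}\log p$ samples. Best-subset pseudo-likelihood has exponent at most four on the same class of models.
    \item \emph{The fourth power of the accuracy.} We construct dense models on which these estimators need $e^{6\lambda}\epsilon^{-4}\log p$ samples. This matches our upper bound to within a factor of order $\lambda^4$.
    \item \emph{The usual tuning.} At the penalty level prescribed in earlier work, the exponent $8$ for pseudo-likelihood cannot be improved.
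\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Graphs & Estimator & Earlier upper bound & Tight rate \\
\midrule
general & constrained pseudo-likelihood & $e^{12\lambda}/\epsilon^4$ \citep{wu} & $e^{6\lambda}/\epsilon^4$\\
general & constrained screening & $e^{8\lambda}/\epsilon^4$ \citep{vuffray20} & $e^{6\lambda}/\epsilon^4$\\
bounded degree & RPLE & $e^{8\lambda}/\epsilon^2$ \citep{lokhov} & $e^{6\lambda}/\epsilon^2$\\
bounded degree & RISE & $e^{6\lambda}/\epsilon^2$ \citep{vuffray16} & $e^{6\lambda}/\epsilon^2$\\
bounded degree & logRISE & $e^{10\lambda}/\epsilon^2$ \citep{lokhov} & $e^{6\lambda}/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Sample complexity divided by $\log p$, omitting polynomial factors in the width and degree. The last column is for the best tuning and large $p$. The earlier bounded-degree results are stated with a surrogate for $\lambda$; see Remark~\ref{rem:betad}.}
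\label{tab:summary}
\end{table}

\subsection{Related work}

\emph{Node-wise estimators.} \citet{ravikumar} analysed $\ell_1$-penalised logistic regression under an incoherence condition. After \citet{bresler} showed that no such condition is needed for efficient learning, singly exponential sample bounds were obtained for interaction screening \citep{vuffray16,vuffray20}, pseudo-likelihood \citep{lokhov,wu} and multiplicative weights \citep{klivans}. More recent work treats dependent samples, random couplings and access to low-order statistics only \citep{gaitonde,chandrasekaran,jayakumar}.

\emph{Information-theoretic limits.} \citet{santhanam} showed that exponential dependence on the width is unavoidable. Drawing on that work, \citet{lokhov} place the best exponent over all estimators in the interval $[1,4]$. We ask instead for the exponent of the estimators in common use.

\emph{Failures of $\ell_1$ methods.} \citet{bento} proved that the support of $\ell_1$-penalised logistic regression can be wrong at low temperature. That failure is repaired by thresholding \citep{lokhov}. Ours is not, since a true edge receives the estimate zero. For linear regression, nearly collinear predictors are known to slow down the lasso and its relatives \citep{zhang,kelner}. Closest to our bounded-degree construction, \citet{misra} use a strongly correlated pair surrounded by independent variables to show numerically that lasso-type estimators of Gaussian graphical models depend on the condition number.

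\emph{Techniques.} Our upper bounds keep the outline of \citet{vuffray16,vuffray20}. The use of self-concordance to work with the curvature at the true parameter is due to \citet{bach}, and is central to the analysis of logistic bandits \citep{faury,bakhtiari}. As in \citet{bakhtiari}, we use convexity to shrink a competing parameter towards the truth before applying it. Our lower bounds combine a primal--dual witness \citep{ravikumar} with the exchangeability argument behind the sampling lemma for convex programmes \citep{gartner,calafiore}.

\section{Background on Ising models \& node-wise estimators}

An Ising model on $p\ge2$ spins is a distribution on $\{\pm1\}^p$ of the form
\[
    P(x)\propto\exp\Big\{\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big\}\,.
\]
We set $J_{ji}=J_{ij}$. The graph of the model joins $i$ and $j$ when $J_{ij}\ne0$, and the model is \emph{zero-field} if $h=0$. We observe $n$ independent samples. They form the rows of a matrix with columns $X_1,\dots,X_p\in\{\pm1\}^n$. From here on, $c$ and $C$ denote positive universal constants, whose values may change between appearances.

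\begin{assumption}[Bounded width]\label{ass:width}
    For a known $\lambda\ge1$, every $i$ satisfies $|h_i|+\sum_{k\ne i}|J_{ik}|\le\lambda$.
\end{assumption}

Fix a node $i$. A parameter $\theta$ consists of an intercept $\theta_0$ and couplings $(\theta_k)_{k\ne i}$. We write
\[
    \cn\theta=\sum_{k\in[p]\setminus\{i\}}|\theta_k|\,,\qquad \|\theta\|_1=|\theta_0|+\cn\theta\,,\qquad \bar x=(1,(x_k)_{k\ne i})\,.
\]
The true parameter is $\theta^\star=(h_i,(J_{ik})_{k\ne i})$. With $g=\ip{\theta^\star}{\bar x}\in[-\lambda,\lambda]$, we have $P(x_i\mid\bar x)=e^{x_ig}/(2\cosh g)$. The pseudo-likelihood and interaction screening losses are
\[
    \PL(u)=\log(1+e^{-2u})\qquad\text{and}\qquad\IS(u)=e^{-u}\,.
\]
For either loss $\phi$, the empirical risk $\cL(\theta)$ is the average of $\phi(x_i\ip{\theta}{\bar x})$ over the samples.

\begin{example}[Constrained estimators]\label{ex:constrained}
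    Minimise $\cL(\theta)$ subject to $\|\theta\|_1\le\lambda$, with the loss $\PL$ \citep{wu} or $\IS$ \citep{vuffray20}.
\end{example}

\begin{example}[Penalised estimators]\label{ex:penalised}
    For a level $\rho>0$, RPLE and RISE minimise $\cL(\theta)+\rho\cn\theta$ with the losses $\PL$ and $\IS$ respectively, and logRISE minimises $\log\cL(\theta)+\rho\cn\theta$ with the loss $\IS$ \citep{lokhov}.
\end{example}

We call an estimator \emph{$\epsilon$-accurate} on a data set if, at every node $i$, a minimiser exists and every minimiser satisfies $|\theta_k-J_{ik}|\le\epsilon$ for all $k\in[p]\setminus\{i\}$.

\section{Upper bounds from the curvature at the true parameter}

In this section, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\ell=\log(6p^3/\delta)$.

\begin{theorem}[General graphs]\label{thm:dense}
    Under Assumption~\ref{ass:width}, each estimator of Example~\ref{ex:constrained} is $\epsilon$-accurate with probability at least $1-\delta$ whenever
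    \[
        n\ge 2^{10}\lambda^4e^{6\lambda}\ell/\epsilon^4\,.
    \]
\end{theorem}

For RPLE, we let the penalty adapt to how predictable the spin is. Let $\hat\cL=\min_{\|\theta\|_1\le\lambda}\cL(\theta)$ be the optimal constrained pseudo-likelihood risk at the node in question, and let $\hat\sigma$ be the smallest integer power of two that is at least $(8\hat\cL)^{1/2}$.

\begin{theorem}[Bounded degree]\label{thm:sparse}
    Let Assumption~\ref{ass:width} hold and let the graph have degree at most $d\ge1$. Take
    \[
        \rho=8\hat\sigma\sqrt{\ell/n}\ \ \text{for RPLE}\,,\qquad \rho=8\sqrt{\ell/n}\ \ \text{for RISE}\,,\qquad \rho=16e^{\lambda}\sqrt{\ell/n}\ \ \text{for logRISE}\,.
    \]
    Then each of the three is $\epsilon$-accurate with probability at least $1-\delta$ whenever
    \[
        n\ge C\lambda d^4e^{6\lambda}\ell/\epsilon^2\,.
    \]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. For RISE, the exponent is that of \citet{vuffray16}; we include it because the same proof covers it.

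\begin{remark}
    Let $\bar\omega$ be the mean of $\phi''$ at the true parameter, and let $\sigma^2$ be the second moment of $\phi'$ there. The gradient noise is of order $\sigma\sqrt{\ell/n}$, and the curvature available for any one coupling is at least $e^{-2\lambda}\bar\omega$. For both losses $\sigma/\bar\omega\le e^{\lambda}$, which gives the factor $(e^{2\lambda}\cdot e^{\lambda})^2$. Using the largest $|\phi'|$ and the smallest $\phi''$ would give $e^{8\lambda}$.
\end{remark}

\section{Lower bounds for $\ell_1$ programmes}

Our lower bounds use little about the loss, so we state them for a class of estimators.

\begin{definition}[$\ell_1$ programme]\label{def:programme}
    An $\ell_1$ programme for $n$ samples is a pair $(\Phi,\Omega)$ with the following properties.
    \begin{enumerate}
        \item For each $y\in\{\pm1\}^n$, the function $\Phi(y,\cdot)\colon\R^n\to\R$ is convex and differentiable, and none of its partial derivatives vanishes anywhere.
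        \item The function $\Omega\colon\R\times[0,\infty)\to\R\cup\{\infty\}$ is convex, lower semicontinuous, finite somewhere, and nondecreasing in its second argument.
    \end{enumerate}
    At node $i$, the programme minimises
    \[
        F(\theta)=\Phi(X_i,v(\theta))+\Omega(\theta_0,\cn\theta)\,,\qquad\text{where}\quad v(\theta)=\theta_0\mathbf 1+\sum_{k\in[p]\setminus\{i\}}\theta_kX_k\,.
    \]
\end{definition}

Examples~\ref{ex:constrained} and~\ref{ex:penalised} are $\ell_1$ programmes for every radius and level. The intercept may be penalised, unpenalised or fixed at zero. In what follows, an \emph{isolated} spin is one with no couplings and no field.

\begin{theorem}[Lower bound]\label{thm:lower}
    Consider either of the following cases.
    \begin{enumerate}
        \item[(a)] $d\ge3$ is an integer, $\lambda\ge d$, $\alpha\in(0,1]$ and $\Gamma=e^{6\lambda}/\alpha^2$.
        \item[(b)] $\lambda\ge7$, $\alpha\in(0,10^{-3}]$ and $\Gamma=e^{6\lambda}/\alpha^4$.
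    \end{enumerate}
    There exist an integer $m$ and a zero-field model on $2m$ spins, of width at most $\lambda$ and with an edge of weight $J_{ij}=\alpha$, for which the statement below holds. In case (a), $m=d-1$ and the graph has maximum degree $d$.

    Add isolated spins to reach any total $p\ge4m$, let
    \[
        \log_2p\le n\le c\,\Gamma\log p\,,
    \]
    and fix any $K$ programmes satisfying Definition~\ref{def:programme}. With probability at least $1-6Kmn\,p^{-1/4}$, for all $K$ programmes, every minimiser at node $i$ has $\theta_j=0$ and every minimiser at node $j$ has $\theta_i=0$.
\end{theorem}

The proof occupies Appendices~\ref{app:invisible} and~\ref{app:models}. The model is fixed before $p$ is chosen, so the probability tends to one as $p\to\infty$, even with $K=p^{1/5}$. Taking $\alpha=2\epsilon$ matches Theorems~\ref{thm:dense} and~\ref{thm:sparse}, up to factors of order $\lambda^4$ and $\lambda d^4$ respectively.

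\begin{remark}
    The programmes may depend on the true model, and the choice among them may depend arbitrarily on the data. This covers cross-validation over a grid of levels. It also covers the RPLE of Theorem~\ref{thm:sparse}, since $\PL(\lambda)\le\hat\cL\le\log2$ leaves $O(\lambda)$ possible values for $\hat\sigma$. The edge is missed from both ends, so it is not restored by symmetrising, thresholding or refitting on the selected support.
\end{remark}

\begin{remark}\label{rem:betad}
    \citet{vuffray16} and \citet{lokhov} measure the exponent against $\beta d+\max_i|h_i|\ge\lambda$, where $\beta$ is the largest coupling in absolute value. The model of case (a) has $\lambda\ge(1-2/d)\beta d$, and $d$ is arbitrary. The exponent is therefore six in that parametrisation too.
\end{remark}

\subsection{How to hide an edge}

An $\ell_1$ programme spends its budget on the columns that correlate best with the current residuals. Isolated spins supply about $p$ competitors. A true neighbour can beat them only if its column, taken on its own, carries about $\log p$ units of information.

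We therefore take two copies of a zero-field model $\mu$, and couple them through a linear statistic $W$:
\begin{equation}\label{eq:two-block}
    P(x,x')\propto\mu(x)\,\mu(x')\exp\{\alpha W(x)W(x')\}\,.
\end{equation}
In case (a), $\mu$ is a ferromagnetic clique and $W=x_1-x_2$, which is nonzero with probability $f\approx e^{-2\lambda}$. A spin of the second copy is biased by about $\alpha f$ when $W(x)\ne0$, and is unbiased otherwise. Its column thus carries information of order $\alpha^2f^3$ per sample.

In case (b), we build a statistic $W$ of variance about $f$ whose covariance with every single spin is only $O(\alpha f)$, although one spin enters $W$ with coefficient one. The information per column then drops to $\alpha^4f^3$.

\subsection{The regularisation path \& the usual penalty level}

The restriction to finitely many programmes can be lifted for estimates of moderate norm. Call $\theta$ a \emph{path point} if it minimises $\cL$ among all parameters with the same intercept and no larger value of $\cn\cdot$. Every minimiser in Examples~\ref{ex:constrained} and~\ref{ex:penalised}, for any radius or level, is a path point.

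\begin{corollary}\label{cor:path}
    Fix a model from Theorem~\ref{thm:lower} and one of the two losses. Let $p\to\infty$, with $n$ in the range of that theorem. With probability tending to one, every path point at node $i$ with $\|\theta\|_1\le(\log p)/100$ satisfies $|\theta_j|\le p^{-1/30}$, and likewise with $i$ and $j$ exchanged.
\end{corollary}

\citet{lokhov} run RPLE at a level proportional to $\sqrt{\log(p)/n}$, with no factor $\hat\sigma$. Their exponent is the right one for that choice.

\begin{proposition}\label{prop:eight}
    Take the model of Theorem~\ref{thm:lower}(a), and run RPLE at a fixed level $\rho\ge c_0\sqrt{\log(p)/n}$, where $c_0>0$. If $n\le c\,c_0^2e^{8\lambda}\alpha^{-2}\log p$, then with probability at least $0.9-4dp^{-c_0^2/32}$, every minimiser at node $i$ has $\theta_j=0$ and every minimiser at node $j$ has $\theta_i=0$.
\end{proposition}

See Appendix~\ref{app:tuning} for both proofs.

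\subsection{Discussion: the cost of the convex relaxation}

The exponent six comes from the $\ell_1$ relaxation. To see this, let \emph{best-subset pseudo-likelihood} minimise $\cL$, with the loss $\PL$, over parameters with $\|\theta\|_1\le\lambda$ and at most $d$ nonzero couplings. A standard likelihood argument, given in Appendix~\ref{app:subset}, provides the following benchmark.

\begin{proposition}\label{prop:subset}
    Let Assumption~\ref{ass:width} hold, let the graph have degree at most $d\ge1$, and let $\epsilon\in(0,1]$. Best-subset pseudo-likelihood is $\epsilon$-accurate with probability at least $1-\delta$ whenever $n\ge Cde^{4\lambda}\epsilon^{-2}\log(p\lambda n/\delta)$.
\end{proposition}

On graphs of degree three and for large $p$, every $\ell_1$ programme therefore needs more samples than subset search by a factor of order at least $e^{2\lambda}$.

The gap appears only in high dimensions. With $d=p-1$, Proposition~\ref{prop:subset} concerns the constrained estimator of Example~\ref{ex:constrained}, and gives $pe^{4\lambda}/\epsilon^2$ up to logarithms. Some requirement that $p$ be exponential in $\lambda$ is thus necessary in Theorem~\ref{thm:lower}. In particular, our result is compatible with the smaller exponents that \citet{lokhov} measured on models with sixteen spins.

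\section{Conclusion}

Pseudo-likelihood and interaction screening, when tuned well, have the same worst-case sample complexity up to polynomial factors. Their exponent is six, and their dependence on the accuracy is $\epsilon^{-2}$ at bounded degree and $\epsilon^{-4}$ in general. Neither can be improved by moving to another $\ell_1$ programme.

We have not determined the polynomial factors in $\lambda$ and $d$, or quantified the size of the model in Theorem~\ref{thm:lower}(b). Our lower bounds do not cover nonconvex penalties, debiased estimators, objectives that are optimised jointly over all nodes, or the multiplicative weights algorithm of \citet{klivans}.

\clearpage
\appendix
\part*{Appendices}

\section{Proofs of the upper bounds, Theorems~\ref{thm:dense} and~\ref{thm:sparse}}\label{app:upper}

Fix a loss $\phi\in\{\PL,\IS\}$ and a node $i$. Define
\[
    \omega=\phi''(x_ig)\,,\qquad\bar\omega=\E\,\omega\,,\qquad\sigma^2=\E\,\phi'(x_ig)^2\,.
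\]
Let $Q$ be the probability measure with density $\omega/\bar\omega$ with respect to $P$, and write $\|\Delta\|_Q^2=\E_Q\ip{\Delta}{\bar x}^2$.

\subsection{Curvature \& concentration}

Weighting by the curvature leaves every other spin as unpredictable as the width guarantees.

\begin{lemma}\label{lem:curvature}
    Let $j\ne i$, and let $z$ denote the spins other than $x_i$ and $x_j$. Under $Q$, each value of $x_j$ has probability at least $1/(1+e^{2\lambda})$ given $z$. Consequently, for every $\Delta$,
    \[
        |\Delta_j|\le e^{\lambda}\|\Delta\|_Q\qquad\text{and}\qquad\|\Delta\|_1\le\|\Delta\|_Q+2\cn\Delta\,.
    \]
\end{lemma}

\begin{proof}
    Given $z$, we have $P(x_i,x_j\mid z)\propto\exp\{x_ig+bx_j\}$, where $g=a+J_{ij}x_j$, the numbers $a,b$ depend only on $z$, and $|b|+|J_{ij}|\le\lambda$. Hence
    \[
        Q(x_j\mid z)\propto e^{bx_j}\sum_{y=\pm1}e^{yg}\phi''(yg)=
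        \begin{cases}2e^{bx_j}\sech(a+J_{ij}x_j)\,,&\phi=\PL\,,\\ 2e^{bx_j}\,,&\phi=\IS\,.\end{cases}
    \]
    Since $\log\cosh$ is $1$-Lipschitz, the odds lie in $[e^{-2\lambda},e^{2\lambda}]$. This is the first claim. It gives $\operatorname{Var}_Q(x_j\mid z)\ge\sech^2\lambda\ge e^{-2\lambda}$, and so $\|\Delta\|_Q^2\ge e^{-2\lambda}\Delta_j^2$. Finally, $|\Delta_0|\le\E_Q|\ip{\Delta}{\bar x}|+\cn\Delta\le\|\Delta\|_Q+\cn\Delta$.
\end{proof}

\begin{lemma}\label{lem:concentration}
    Let $n\ge25e^{2\lambda}\ell$ and $\tau=2\sigma\sqrt{\ell/n}$. Then
    \begin{equation}\label{eq:ratio}
        \tau/\bar\omega\le2e^{\lambda}\sqrt{\ell/n}\le1/2\,.
    \end{equation}
    With probability at least $1-2\delta/3$, at every node, all entries of $\nabla\cL(\theta^\star)$ and of $\nabla^2\cL(\theta^\star)-\E[\omega\bar x\bar x^\top]$ are at most $\tau$ in absolute value.
\end{lemma}

\begin{proof}
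    For $\PL$, we have $x_i\phi'(x_ig)=\tanh g-x_i$ and $\omega=\sech^2g$. Thus $\sigma^2=\bar\omega\ge e^{-2\lambda}$, $|\phi'|\le2$ and $\omega\le1$. For $\IS$, we have $|\phi'(x_ig)|=\omega=e^{-x_ig}\le e^\lambda$. Summing over $x_i$ gives $\sigma^2=1$ and $\bar\omega=\E\sech g\ge e^{-\lambda}$. In both cases,
    \[
        \E[x_i\phi'(x_ig)\mid\bar x]=0\,,\qquad\E\,\omega^2\le\sigma^2\,,\qquad\max\{|\phi'(x_ig)|,\omega\}\le2e^\lambda\sigma\,,\qquad\sigma\le e^\lambda\bar\omega\,.
    \]
    The last inequality gives \eqref{eq:ratio}. Each entry in question is an average of independent centred variables of variance at most $\sigma^2$, bounded by $4e^\lambda\sigma$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ its absolute value is at most $\sigma\sqrt{2\ell/n}+8e^\lambda\sigma\ell/(3n)\le\tau$. There are at most $2p^3$ entries over all nodes.
\end{proof}

Write $R(\Delta)=\cL(\theta^\star+\Delta)-\cL(\theta^\star)-\ip{\nabla\cL(\theta^\star)}{\Delta}$ for the Taylor remainder.

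\begin{lemma}\label{lem:remainder}
    On the event of Lemma~\ref{lem:concentration}, every $\Delta$ satisfies
    \[
        \bar\omega\|\Delta\|_Q^2\le\tau\|\Delta\|_1^2+(2+2\|\Delta\|_1)R(\Delta)\,.
    \]
\end{lemma}

\begin{proof}
    Both losses satisfy $|\phi'''|\le2\phi''$, so $\phi''(u+t)\ge e^{-2|t|}\phi''(u)$. Integrating twice,
    \[
        \phi(u+t)-\phi(u)-t\phi'(u)\ge\phi''(u)\frac{e^{-2|t|}-1+2|t|}{4}\ge\frac{\phi''(u)\,t^2}{2+2|t|}\,,
    \]
    where the second inequality is a rearrangement of $\tanh|t|\le|t|$. Apply this to each sample, with $u=x_ig$ and $t=x_i\ip{\Delta}{\bar x}$. Since $|t|\le\|\Delta\|_1$, averaging gives
    \[
        (2+2\|\Delta\|_1)R(\Delta)\ge\Delta^\top\nabla^2\cL(\theta^\star)\Delta\ge\bar\omega\|\Delta\|_Q^2-\tau\|\Delta\|_1^2\,.\qedhere
    \]
\end{proof}

\subsection{The constrained estimators}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
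    Work on the event of Lemma~\ref{lem:concentration}. A minimiser exists by compactness; write any minimiser as $\theta^\star+\Delta$. Since $\theta^\star$ is feasible, $\|\Delta\|_1\le2\lambda$ and $R(\Delta)\le-\ip{\nabla\cL(\theta^\star)}{\Delta}\le2\lambda\tau$. Lemma~\ref{lem:remainder} then gives $\bar\omega\|\Delta\|_Q^2\le16\lambda^2\tau$. By Lemma~\ref{lem:curvature} and \eqref{eq:ratio}, for every $j\ne i$,
    \[
        \Delta_j^2\le16\lambda^2e^{2\lambda}\tau/\bar\omega\le32\lambda^2e^{3\lambda}\sqrt{\ell/n}\le\epsilon^2\,.\qedhere
    \]
\end{proof}

\subsection{The penalised estimators}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
    We again work on the event of Lemma~\ref{lem:concentration}.

    \paragraph{The effective level} Let $\rho'=\rho$ for RPLE and RISE, and $\rho'=\rho\cL(\theta^\star)$ for logRISE. We claim that, outside a further event of probability $\delta/3$, at every node
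    \begin{equation}\label{eq:level}
        4\tau\le\rho'\le C\sqrt\lambda\,e^{\lambda}\bar\omega\sqrt{\ell/n}\,.
    \end{equation}
    For RISE, $\rho'=4\tau$ and \eqref{eq:ratio} applies. For logRISE, $\cL(\theta^\star)$ is the intercept entry of $\nabla^2\cL(\theta^\star)$, so it lies in $[\bar\omega/2,3\bar\omega/2]$. Since $\rho=8e^\lambda\tau$ and $\bar\omega\ge e^{-\lambda}$, the claim follows.

    For RPLE, put $r=1/(1+e^{2|g|})\le1/2$, so that $\omega=4r(1-r)$. The conditional mean of $\PL(x_ig)$ given $\bar x$ is the binary entropy of $r$. This is at least $2r(1-r)$, and it equals $-\log(1-r)+2|g|r\le4\lambda r$. Hence
    \[
        \bar\omega/2\le\E\,\PL(x_ig)\le2\lambda\bar\omega\,.
    \]
    The variable $\PL(x_ig)$ lies in $[0,3\lambda]$, and $n\ge C\lambda\ell/\bar\omega$. By Bernstein's inequality, $\cL(\theta^\star)$ is between $1/2$ and $3/2$ times its mean at all nodes, except with probability $2pe^{-\ell}\le\delta/3$. Convexity gives $\cL(\theta^\star)-2\lambda\tau\le\hat\cL\le\cL(\theta^\star)$, and $2\lambda\tau\le\bar\omega/8$ by \eqref{eq:ratio} and the assumption on $n$. Therefore $\bar\omega/8\le\hat\cL\le3\lambda\bar\omega$. As $\sigma^2=\bar\omega$, we get $\sigma\le\hat\sigma\le10\sqrt\lambda\,\sigma$, and \eqref{eq:level} follows.

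    \paragraph{A cone condition} Let $F$ be the objective, which is convex in all three cases, and let $\Delta$ satisfy $F(\theta^\star+\Delta)\le F(\theta^\star)$. Let $T$ be the set of neighbours of $i$. We have $\cn{\theta^\star+\Delta}-\cn{\theta^\star}\ge\cn\Delta-2\|\Delta_T\|_1$. Bounding $\cL$ or $\log\cL$ from below by its tangent at $\theta^\star$ gives
    \[
        \rho'(\cn\Delta-2\|\Delta_T\|_1)\le\tau\|\Delta\|_1\le\frac{\rho'}{4}(\|\Delta\|_Q+2\cn\Delta)\,.
    \]
    Thus $\cn\Delta\le4\|\Delta_T\|_1+\|\Delta\|_Q/2$. By Lemma~\ref{lem:curvature},
    \begin{equation}\label{eq:cone}
        \|\Delta_T\|_1\le de^\lambda\|\Delta\|_Q\qquad\text{and}\qquad\|\Delta\|_1\le10de^\lambda\|\Delta\|_Q\,.
    \end{equation}

    \paragraph{Shrinking towards the truth} Suppose that some such $\Delta$ has $e^\lambda\|\Delta\|_Q\ge\epsilon$. By convexity of $F$, we may scale it down so that $e^\lambda\|\Delta\|_Q=\epsilon$. Then $\|\Delta\|_1\le10d\epsilon$, and moving from $\theta^\star$ to $\theta^\star+\Delta$ lowers the penalty by at most $\rho d\epsilon$. It follows that
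    \[
        \cL(\theta^\star+\Delta)-\cL(\theta^\star)\le2\rho'd\epsilon\,;
    \]
    for logRISE, this uses $\rho d\epsilon\le1$ and $e^t-1\le2t$ on $[0,1]$. Hence $R(\Delta)\le2\rho'd\epsilon+10\tau d\epsilon\le5\rho'd\epsilon$, and Lemma~\ref{lem:remainder} yields
    \[
        \bar\omega e^{-2\lambda}\epsilon^2\le25\rho'd^2\epsilon^2+(2+20d\epsilon)\cdot5\rho'd\epsilon\le135\rho'd^2\epsilon\,.
    \]
    With \eqref{eq:level}, this says $\epsilon\le C\sqrt\lambda\,d^2e^{3\lambda}\sqrt{\ell/n}$, which is false when the constant in the theorem is large enough.

    So $e^\lambda\|\Delta\|_Q<\epsilon$ throughout the sublevel set $\{F\le F(\theta^\star)\}$. By \eqref{eq:cone} this set is bounded, and a minimiser exists. By Lemma~\ref{lem:curvature}, every minimiser has all couplings within $\epsilon$ of the truth.
\end{proof}

\section{Weakly informative columns are not selected}\label{app:invisible}

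The next proposition contains everything that we use about $\ell_1$ programmes. Its hypothesis concerns the spins of $B$ one at a time; jointly, they may be highly informative.

\begin{proposition}\label{prop:invisible}
    Partition the spins into sets $A$, $B$ and $I$, where $|B|=m$ and $I$ consists of $q\ge p/2$ isolated spins. Put $m_k(x_A)=\E[x_k\mid x_A]$, and suppose that $\E\,m_k(x_A)^2\le\eta$ for all $k\in B$. Let $i\in A$ and
    \[
        \log_2p\le n\le(\log p)/(2\eta)\,.
    \]
    Consider an $\ell_1$ programme for which $\{\Omega<\infty\}$ is bounded. With probability at least $1-3mn\,p^{-1/4}$, it has a minimiser $\theta^\circ$ at node $i$ such that
    \begin{equation}\label{eq:sharp}
        F(\theta)\ge F(\theta^\circ)+\gamma\sum_{k\in B}|\theta_k|\qquad\text{for all }\theta\,,
    \end{equation}
    where $\gamma>0$ is the smallest absolute value of a partial derivative of $\Phi(X_i,\cdot)$ at $v(\theta^\circ)$.
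\end{proposition}

\begin{proof}
    We abbreviate $\Phi(X_i,\cdot)$ to $\Phi$, and the convex function $\theta\mapsto\Omega(\theta_0,\cn\theta)$ to $\Omega(\theta)$.

    \paragraph{Reduced problems} For a finite list $Z$ of vectors in $\{\pm1\}^n$, consider the programme whose response is $X_i$ and whose predictors are $(X_k)_{k\in A\setminus\{i\}}$ and the members of $Z$. It has a minimiser $\theta^\circ$, by compactness and lower semicontinuity. With $u=\nabla\Phi(v(\theta^\circ))$, first-order optimality reads
    \begin{equation}\label{eq:first-order}
        \ip{u}{v(\theta)-v(\theta^\circ)}+\Omega(\theta)-\Omega(\theta^\circ)\ge0\qquad\text{for all $\theta$ in the reduced problem.}
    \end{equation}
    The vector $u$ is the same for all minimisers. Indeed, if $\theta$ is another minimiser, then \eqref{eq:first-order} gives $\Phi(v(\theta))-\Phi(v(\theta^\circ))\le\ip{u}{v(\theta)-v(\theta^\circ)}$. So $v(\theta)$, like $v(\theta^\circ)$, minimises $\Phi-\ip{u}{\cdot}$, and $\nabla\Phi(v(\theta))=u$. We may therefore define
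    \[
        u(Z)=u\,,\qquad\nu(Z)=\max_{z\in Z}|\ip{u(Z)}{z}|\,,\qquad\gamma(Z)=\min_{t\le n}|u_t(Z)|>0\,.
    \]
    These quantities depend only on $X_A$ and $Z$, and not on the order of $Z$.

    \paragraph{A fresh uniform column rarely wins} Let $Z=(Z_1,\dots,Z_{q+1})$, and let $Z^{-l}$ omit $Z_l$. Call $l$ a \emph{winner} if $|\ip{u(Z^{-l})}{Z_l}|>\nu(Z^{-l})$. We claim that there are at most $n+1$ winners.

    The problem for $Z$ has a minimiser that uses at most $n$ members of $Z$. To find one, take any minimiser and replace its coefficients on $Z$ by a basic solution of the linear programme that minimises their $\ell_1$ norm while preserving their contribution to $v(\theta)\in\R^n$. If $Z_l$ is unused, this minimiser also solves the problem for $Z^{-l}$, so $u(Z^{-l})=u(Z)$. An unused $l$ can therefore be a winner only if it is the unique maximiser of $|\ip{u(Z)}{Z_l}|$ over $l\le q+1$. This proves the claim.

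    Now let $P_0$ be the law under which $(X_A,X_I)$ has its true distribution and $z\in\{\pm1\}^n$ is uniform and independent of it. Write $u,\nu,\gamma$ for $u(X_I),\nu(X_I),\gamma(X_I)$. Given $X_A$, the $q$ columns of $X_I$ and the vector $z$ are exchangeable, so
    \[
        P_0(|\ip uz|>\nu)\le\frac{n+1}{q+1}\,.
    \]

    \paragraph{It rarely comes close} Fix $X_A$ and $X_I$, and define the following subsets of $\{\pm1\}^n$:
    \[
        G=\{z\colon|\ip uz|>\nu\}\qquad\text{and}\qquad G'=\{z\colon|\ip uz|>\nu-\gamma\}\,.
    \]
    Let $z\in G'$ with $z\ne\pm\sign(u)$, and choose $s\in\{\pm1\}$ with $s\ip uz=|\ip uz|$. Some coordinate $t$ has $su_tz_t<0$. Flipping it raises $s\ip uz$ by at least $2\gamma$, and so produces an element of $G$. Hence $|G'|\le n|G|+2$, and
    \[
        P_0(z\in G')\le\frac{n(n+1)}{q+1}+2^{1-n}\le\frac{6n^2}{p}\,.
    \]

    \paragraph{Change of measure} Fix $k\in B$, and let $x^t$ denote the $t$th sample. The law of $(X_A,X_I,X_k)$ has density $\prod_{t\le n}(1+m_k(x_A^t)z_t)$ with respect to $P_0$. The second moment of this density under $P_0$ is $(1+\E\,m_k^2)^n\le e^{n\eta}\le p^{1/2}$. By Cauchy--Schwarz,
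    \[
        \Pr(X_k\in G')\le\big(p^{1/2}\cdot6n^2/p\big)^{1/2}\le3n\,p^{-1/4}\,.
    \]
    With the stated probability, we thus have $|\ip{u}{X_k}|\le\nu-\gamma$ for all $k\in B$.

    \paragraph{The certificate} On that event, let $\theta^\circ$ minimise the reduced problem for $X_I$, and extend it by zero on $B$. Choose $l\in I$ and $s\in\{\pm1\}$ with $s\ip{u}{X_l}=-\nu$. Given any $\theta$, form $\theta'$ by setting the coefficients on $B$ to zero and adding $s\|\theta_B\|_1$ to $\theta_l$. Then
    \[
        \Omega(\theta')\le\Omega(\theta)\qquad\text{and}\qquad\ip{u}{v(\theta')}\le\ip{u}{v(\theta)}-\gamma\|\theta_B\|_1\,.
    \]
    Using the convexity of $\Phi$, these two inequalities, and then \eqref{eq:first-order} for $\theta'$,
    \begin{align*}
        F(\theta)&\ge\Phi(v(\theta^\circ))+\ip{u}{v(\theta)-v(\theta^\circ)}+\Omega(\theta)\\
        &\ge\Phi(v(\theta^\circ))+\ip{u}{v(\theta')-v(\theta^\circ)}+\Omega(\theta')+\gamma\|\theta_B\|_1\ \ge\ F(\theta^\circ)+\gamma\|\theta_B\|_1\,.
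    \end{align*}
    This is \eqref{eq:sharp}, and it shows that $\theta^\circ$ minimises the full problem.
\end{proof}

\section{The hard models \& proof of Theorem~\ref{thm:lower}}\label{app:models}

Let $\mu$ be a zero-field model on $m$ spins and let $W(x)=\ip wx$. Then \eqref{eq:two-block} is a zero-field Ising model on $2m$ spins. The coupling between $x_k$ and $x'_l$ is $\alpha w_kw_l$, so joining the copies raises the total weight at spin $k$ by $\alpha|w_k|\|w\|_1$. Define
\[
    \eta(\mu,W)=\max_{k\le m}\ \E_{x\sim\mu}\Big[\big(\E_{x'\sim\mu}[x'_k\sinh(\alpha W(x)W(x'))]\big)^2\Big]\,.
\]

\begin{lemma}\label{lem:two-block}
    Under \eqref{eq:two-block}, $m_k(x)=\E[x'_k\mid x]$ satisfies $\E\,m_k(x)^2\le\eta(\mu,W)$ for every $k$.
\end{lemma}

\begin{proof}
    Let $N(x)=\E_{x'\sim\mu}\cosh(\alpha W(x)W(x'))\ge1$. Since $\mu$ is invariant under $x'\mapsto-x'$,
    \begin{equation}\label{eq:conditional}
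        P(x)=\frac{\mu(x)N(x)}{\E_\mu N}\qquad\text{and}\qquad m_k(x)=\frac{\E_{x'\sim\mu}[x'_k\sinh(\alpha W(x)W(x'))]}{N(x)}\,.
    \end{equation}
    Substitute these into $\sum_xP(x)m_k(x)^2$ and use $N\ge1$.
\end{proof}

\subsection{A block of bounded degree}

\begin{lemma}\label{lem:sparse-block}
    In case (a) of Theorem~\ref{thm:lower}, let $\mu$ be the clique on $m=d-1$ spins with all couplings equal to $\beta=(\lambda-2\alpha)/(d-2)$, and let $W=x_1-x_2$. Then \eqref{eq:two-block} has maximum degree $d$ and width $\lambda$, and
    \[
        f:=\mu(x_1\ne x_2)\le Ce^{-2\lambda}\,,\qquad\eta(\mu,W)\le C\alpha^2e^{-6\lambda}\,.
    \]
\end{lemma}

\begin{proof}
    Spins $1$ and $2$ have $d-2$ neighbours of weight $\beta$ and two of weight $\pm\alpha$, and the other spins have only the former. This gives the degree and the width. Note that $\beta\ge1$.

    Put $m'=m-2$. Consider a configuration in which $x_1\ne x_2$ and exactly $l$ of the other $m'$ spins are positive. It cuts $(l+1)(m'-l+1)=(m-1)+l(m'-l)$ edges. Each cut edge costs a factor $e^{-2\beta}$ relative to the two constant configurations, so
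    \[
        f\le e^{-2\beta(m-1)}\sum_{l=0}^{m'}\binom{m'}{l}e^{-2\beta l(m'-l)}\le2e^{-2\beta(m-1)}\big(1+e^{-\beta m'}\big)^{m'}\le3e^{-2\lambda+4\alpha}\,.
    \]
    The second step uses the symmetry $l\leftrightarrow m'-l$ and that $2(m'-l)\ge m'$ for $l\le m'/2$. The third uses $m'e^{-m'}\le1/e$. Finally, $W$ takes values in $\{0,\pm2\}$, so $\eta(\mu,W)\le f\cdot(f\sinh4\alpha)^2$.
\end{proof}

\subsection{A dense block}

We use one classical fact about the Curie--Weiss model \citep[Section~IV.4]{ellis}. Let $\beta_0>1$, and give $L$ spins with average $\bar s$ the law proportional to $\exp\{\beta_0L\bar s^2/2\}$. As $L\to\infty$, $\bar s$ converges in distribution to the uniform law on $\{\pm s_\star\}$, where $s_\star$ is the positive solution of $s=\tanh(\beta_0s)$.

\begin{lemma}\label{lem:dense-block}
    In case (b) of Theorem~\ref{thm:lower}, there exist a zero-field model $\mu$ and a linear statistic $W$, one of whose coefficients equals one, such that \eqref{eq:two-block} has width at most $\lambda$ and $\eta(\mu,W)\le C\alpha^4e^{-6\lambda}$.
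\end{lemma}

\begin{proof}
    Set
    \[
        a=10\alpha^{1/3}\le1\,,\qquad b=(\lambda-2)/3\ge1\,,\qquad f=e^{-6b}=e^{4-2\lambda}\,.
    \]
    We first describe the statistic in terms of a latent variable, and then realise that variable with spins.

    \paragraph{The ideal statistic} Let $S$ be a symmetric random variable on $\{\pm1,\pm3\}$ with $\Pr(|S|=1)=f$. Given $S$, let $\xi,\zeta_1,\zeta_2,\dots$ be independent signs, where $\xi$ has mean $\tanh(bS)$ and each $\zeta_k$ has mean $\tanh(aS)$.

    For an odd function $\chi$ on $\{\pm1,\pm3\}$, let $D(\chi)=\chi(1)-\chi(3)/3$. This vanishes exactly when $\chi$ is linear. Let $\psi$ be the odd function with $\psi(1)=1$ and $\psi(3)=-f/(3(1-f))$. Then $|\psi|\le1$, $\E\,\psi(S)^2\le2f$, and
    \begin{equation}\label{eq:dual}
        \E[\psi(S)\chi(S)]=fD(\chi)\qquad\text{for every odd }\chi\,.
    \end{equation}
    By the triple-angle formula,
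    \[
        D_t:=D(\tanh(t\,\cdot))=\frac{8\tanh^3t}{3(1+3\tanh^2t)}\,.
    \]
    Hence $D_b\ge1/4$ and $a^3/4\le D_a\le3a^3$; that is, $250\alpha\le D_a\le3000\alpha$. Let
    \[
        V=\E\operatorname{Var}(\xi\mid S)\le f+\sech^2(3b)\le5f\qquad\text{and}\qquad\kappa=\frac{V}{fD_b}\le20\,,
    \]
    and define
    \[
        \chi_\star(s)=\tanh(bs)+\kappa\psi(s)\,,\qquad W_\infty=\xi-\chi_\star(S)\,.
    \]
    We have $|W_\infty|\le22$ and $\E W_\infty^2=V+\kappa^2\E\,\psi(S)^2\le Cf$. From \eqref{eq:dual},
    \begin{equation}\label{eq:covariances}
        \E[\xi W_\infty]=V-\kappa fD_b=0\,,\qquad\E[SW_\infty]=0\,,\qquad|\E[\zeta_1W_\infty]|=\kappa fD_a\le C\alpha f\,.
    \end{equation}
    Let $Y$ be any of $\xi$, $\zeta_1$ and $S/3$, and let primes denote an independent copy, with expectation $\E'$. Since $|\alpha W_\infty W'_\infty|\le1$, and $|\sinh t-t|\le|t|^3$ on $[-1,1]$, \eqref{eq:covariances} gives
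    \[
        \big|\E'[Y'\sinh(\alpha W_\infty W'_\infty)]\big|\le\alpha|W_\infty|\cdot C\alpha f+\alpha^3|W_\infty|^3\,\E|W_\infty|^3\le C\alpha^2f|W_\infty|\,.
    \]
    Therefore
    \begin{equation}\label{eq:ideal}
        \E\Big[\big(\E'[Y'\sinh(\alpha W_\infty W'_\infty)]\big)^2\Big]\le C\alpha^4f^3\,.
    \end{equation}

    \paragraph{Writing it linearly} Let $w_\zeta=D(\chi_\star)/D_a$. The function $\chi_\star-w_\zeta\tanh(a\,\cdot)$ is annihilated by $D$, so for some $w_S$,
    \[
        \chi_\star(s)=w_Ss+w_\zeta\tanh(as)\,.
    \]
    Since $|\chi_\star|\le21$, we have $|w_\zeta|\le28/(250\alpha)=0.112/\alpha$ and $|w_S|\le21+|w_\zeta|\le0.133/\alpha$.

    \paragraph{The finite block} Let $\beta_0=\lambda-1$, with $s_\star$ as above. Then $s_\star\ge1/2$, and so $1-s_\star\le2e^{-2\beta_0s_\star}\le2e^{-\beta_0}$. The block consists of spins $\xi,\zeta_1,\dots,\zeta_M$ and three groups of $L$ spins, with averages $\bar s_1,\bar s_2,\bar s_3$. Put $\hat S=(\bar s_1+\bar s_2+\bar s_3)/s_\star$ and
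    \[
        \mu\propto\exp\Big\{\frac{\beta_0L}{2}\sum_{l=1}^3\bar s_l^{\,2}+\vartheta\hat S^2+\hat S\Big(b\xi+a\sum_{k=1}^M\zeta_k\Big)\Big\}\,,\qquad W=\xi-w_S\hat S-\frac{w_\zeta}{M}\sum_{k=1}^M\zeta_k\,.
    \]
    This is a zero-field Ising model, and $W$ is linear in its spins.

    Fix $M$ and $\vartheta$, and let $L\to\infty$. Under the first term of the exponent alone, $\hat S$ converges in distribution to a sum of three independent uniform signs. The other terms form a bounded continuous function of $(\hat S,\xi,\zeta)$ that does not depend on $L$. So $(\hat S,\xi,\zeta)$ converges in distribution under $\mu$. In the limit, $\xi$ and the $\zeta_k$ have the conditional law of the ideal model, and $\hat S$ is symmetric on $\{\pm1,\pm3\}$ with
    \[
        \frac{\Pr(|\hat S|=1)}{\Pr(|\hat S|=3)}=3e^{-8\vartheta}\,\frac{\cosh(b)\cosh^M(a)}{\cosh(3b)\cosh^M(3a)}\,.
    \]
    We choose $\vartheta=\vartheta(M)$ to make this ratio $f/(1-f)$, so that the limit is the ideal model. If we then let $M\to\infty$, the average of the $\zeta_k$ tends to $\tanh(aS)$ in probability, and hence $W$ tends to $W_\infty$.

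    The permutations that preserve the partition into groups preserve $\mu$ and $W$. For a spin $x_k$ in one of the groups, we may therefore replace $x'_k$ by $s_\star\hat S'/3$ in the definition of $\eta(\mu,W)$. So $\eta(\mu,W)$ is the largest of three numbers of the form
    \[
        \E[Y'Y''\sinh(\alpha WW')\sinh(\alpha WW'')]\,,\qquad Y\in\{\xi,\ \zeta_1,\ s_\star\hat S/3\}\,,
    \]
    taken over three independent copies. All variables here are bounded uniformly in $L$ and $M$, so these expectations converge to their ideal values. By \eqref{eq:ideal}, $\eta(\mu,W)\le C\alpha^4f^3\le C\alpha^4e^{-6\lambda}$ when $M$ is large and $L$ is large given $M$.

    \paragraph{The width} The coefficient vector $w$ of $W$ satisfies
    \[
        \alpha\|w\|_1=\alpha\big(1+|w_\zeta|+3|w_S|/s_\star\big)\le0.001+0.112+0.798\le1\,.
    \]
    In the model \eqref{eq:two-block}, the total weight at each type of spin is thus bounded as follows.
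    \begin{itemize}
        \item At $\xi$, it is at most $3b/s_\star+1\le\lambda-1+4\lambda e^{1-\lambda}\le\lambda$.
        \item At $\zeta_k$, it is at most $3a/s_\star+|w_\zeta|/M\le7\le\lambda$, for large $M$.
        \item At a spin in one of the groups, it is at most $\beta_0+O(1/L)\le\lambda$, for $L$ large given $M$.\qedhere
    \end{itemize}
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
    Take the model \eqref{eq:two-block}, with the block of Lemma~\ref{lem:sparse-block} or Lemma~\ref{lem:dense-block}. Let $A$ and $B$ be the two copies, and let $i\in A$ and $j\in B$ be the copies of a spin whose coefficient in $W$ is one. Then $J_{ij}=\alpha$. There are $p-2m\ge p/2$ isolated spins. By Lemma~\ref{lem:two-block}, the hypothesis of Proposition~\ref{prop:invisible} holds with $\eta=C/\Gamma$, and $n$ is in the range required there if $c$ is small enough.

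    Fix one programme. We may assume that $\{\Omega<\infty\}$ is bounded. Indeed, there are finitely many data matrices. For each one on which some minimiser at node $i$ has $\theta_j\ne0$, pick such a minimiser. Set $\Omega=\infty$ outside a box $[-r,r]\times[0,r]$ that meets $\{\Omega<\infty\}$ and is large enough for all the picked parameters. They remain minimisers, so the event that we wish to bound can only grow.

    By \eqref{eq:sharp}, this event has probability at most $3mn\,p^{-1/4}$. The same holds with $A$ and $B$ exchanged. A union bound over the two nodes and the $K$ programmes finishes the proof.
\end{proof}

\section{Proofs of the results on tuning}\label{app:tuning}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
    Put $r_\star=(\log p)/100$ and $s=r_\star/\lceil p^{1/10}\rceil$. For each pair $(a,r)\in[-r_\star,r_\star]\times[0,r_\star]$ of integer multiples of $s$, consider the programme that minimises $\cL$ subject to $\theta_0=a$ and $\cn\theta\le r$. There are $O(p^{1/5})$ of these and $n=O(\log p)$. By Proposition~\ref{prop:invisible}, with probability tending to one, \eqref{eq:sharp} holds for all of them.

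    On $[-2r_\star,2r_\star]$, both losses satisfy $e^{-4r_\star}\le|\phi'|\le\Lambda:=2e^{2r_\star}$. So $\gamma\ge e^{-4r_\star}/n$ for each programme, and $\cL$ is $\Lambda$-Lipschitz with respect to $\|\cdot\|_1$ on the ball of radius $2r_\star$.

    Let $\theta$ be a path point with $\|\theta\|_1\le r_\star$. Choose a grid point with $|a-\theta_0|\le s$ and $\cn\theta\le r\le\cn\theta+s$, and let $\theta^\circ$ be the corresponding minimiser in \eqref{eq:sharp}. Changing the intercept of $\theta^\circ$ to $\theta_0$ and scaling its couplings down to norm at most $\cn\theta$ moves it by at most $2s$. Since $\theta$ is a path point, $\cL(\theta)\le\cL(\theta^\circ)+2\Lambda s$.

    Changing the intercept of $\theta$ to $a$ now gives a feasible point of the grid programme with risk at most $\cL(\theta^\circ)+3\Lambda s$. By \eqref{eq:sharp},
    \[
        |\theta_j|\le3\Lambda s/\gamma\le6ne^{6r_\star}s\le6nr_\star p^{-1/25}\,,
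    \]
    which is at most $p^{-1/30}$ for large $p$. Node $j$ is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eight}]
    As in the proof of Theorem~\ref{thm:lower}, we may restrict the intercept to a large compact interval, so that minimisers exist. Let $\theta^\circ$ minimise the objective at node $i\in A$ with the columns of $B$ removed, and let $u=\nabla\Phi(v(\theta^\circ))$. Then $u$ depends only on $(X_A,X_I)$, and $|u_t|\le2/n$ for all $t$. Convexity and \eqref{eq:first-order} give, for every $\theta$,
    \[
        F(\theta)\ge F(\theta^\circ)+\sum_{k\in B}\big(\rho-|\ip{u}{X_k}|\big)|\theta_k|\,.
    \]
    It therefore suffices to show that $|\ip{u}{X_k}|<\rho$ for all $k\in B$.

    By \eqref{eq:conditional}, $|m_k(x)|\le f\sinh(4\alpha)\mathbf 1\{x_1\ne x_2\}$ and $P(x_1\ne x_2)\le f\cosh4$. By Markov's inequality, with probability at least $0.95$, the fraction of samples with $x_1\ne x_2$ is at most $20f\cosh4$. On this event, for all $k\in B$,
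    \[
        \Big|\sum_{t\le n}u_tm_k(x_A^t)\Big|\le C\alpha f^2\le C\alpha e^{-4\lambda}\le\rho/2\,,
    \]
    by Lemma~\ref{lem:sparse-block} and the bound on $n$. Given $(X_A,X_I)$, the entries of $X_k$ are independent with means $m_k(x_A^t)$. By Hoeffding's inequality, $\ip{u}{X_k}$ deviates from its conditional mean by $\rho/2$ or more with probability at most $2e^{-n\rho^2/32}\le2p^{-c_0^2/32}$. Take a union bound over $k\in B$, and repeat the argument at node $j$.
\end{proof}

\section{Proof of the best-subset bound, Proposition~\ref{prop:subset}}\label{app:subset}

\begin{proof}
    Fix a node $i$. For a parameter $\theta=\theta^\star+\Delta$, write $t=\ip{\Delta}{\bar x}$. The Hellinger affinity between the laws of $x_i$ given $\bar x$ under $\theta$ and $\theta^\star$ is
    \[
        \mathrm{aff}=\frac{\cosh(g+t/2)}{\sqrt{\cosh(g)\cosh(g+t)}}\,,\qquad\text{so that}\qquad1-\mathrm{aff}^2=\frac{\sinh^2(t/2)}{\cosh(g)\cosh(g+t)}\ge\frac{\omega\,(1-e^{-|t|})^2}{4}\,,
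    \]
    where $\omega=\sech^2g$. Let $H(\theta)=\E[1-\mathrm{aff}]$. Given the spins other than $x_i$ and $x_j$, at least one value of $x_j$ has $|t|\ge|\Delta_j|$. Lemma~\ref{lem:curvature} and $\bar\omega\ge e^{-2\lambda}$ therefore give
    \begin{equation}\label{eq:hellinger}
        H(\theta)\ge\frac{\bar\omega\,(1-e^{-|\Delta_j|})^2}{8(1+e^{2\lambda})}\ge\frac{e^{-4\lambda}\epsilon^2}{256}\qquad\text{whenever }|\Delta_j|\ge\epsilon/2\,.
    \end{equation}

    The feasible set is compact, and has a $1/n$-net in $\|\cdot\|_1$ of size $N\le p^d(3\lambda n)^{d+1}$. Since $\PL$ is the conditional negative log-likelihood,
    \[
        \E\exp\{-\tfrac n2(\cL(\theta)-\cL(\theta^\star))\}=(1-H(\theta))^n\le e^{-nH(\theta)}\,.
    \]
    By Markov's inequality and a union bound, with probability at least $1-\delta$, every net point at every node satisfies
    \[
        nH(\theta)\le\tfrac n2(\cL(\theta)-\cL(\theta^\star))+\log(pN/\delta)\,.
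    \]
    Let $\theta$ be a net point within $1/n$ of a minimiser. The risk is $2$-Lipschitz and $\theta^\star$ is feasible, so $nH(\theta)\le1+\log(pN/\delta)$. By the assumption on $n$ and \eqref{eq:hellinger}, every coupling of $\theta$ is within $\epsilon/2$ of the truth. Since $1/n\le\epsilon/2$, every coupling of the minimiser is within $\epsilon$.
\end{proof}

\end{document}
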